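# Speedup Equals the Number of Orders: Derandomizing Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive (AR) model generates $L$ tokens in $L$ steps, and one fixed order serves every data distribution. A masked diffusion model needs only $T\ll L$ steps, but its distribution-free guarantees average over exponentially many unmasking orders. We ask how many orders are needed, and find that the answer is essentially the speedup $s=L/T$. When $s\to\infty$ and $T$ exceeds every power of $\log s$, an explicit list of $s^{1+o(1)}$ orders achieves vanishing per-token Kullback–Leibler (KL) error for all distributions at once. A binary linear code shows that $(1-o(1))s$ orders are necessary. The list uses only $L^{1+o(1)}$ masks, against the $L$ masks of an AR model.

We also study the price of fast convergence. Polynomially many orders give the rate $T^{-\alpha}$ for each $\alpha<1$. Quasi-polynomially many give the $1/T$ bound of Li and Cai together with its later data-agnostic refinements. For bounds that hold token by token, the rate $1/T$ requires superpolynomially many orders.

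**Keywords:** diffusion language model, unmasking order, derandomization, mutual information, iteration complexity

## 1 Introduction

An AR language model writes the law of a text $x=(x^{(1)},\dots,x^{(L)})$ as
$$p(x)=\prod_{i=1}^L p\big(x^{(i)}\mid x^{(1)},\dots,x^{(i-1)}\big).$$
Sampling takes $L$ steps. In exchange, the model has to support only one generation order and $L$ patterns of hidden positions, whatever the data may be.

Masked diffusion models reveal many tokens per step and draw them independently given the visible text. Li and Cai (2025) proved that, with balanced batches and a uniformly random order, $T$ steps give KL error
$$O\bigg(\frac1T\sum_{i=1}^L I\big(X^{(i)};X^{(-i)}\big)\bigg)+\varepsilon_{\mathsf{train}}\tag{1}$$
for every data distribution. This bound is an average over $\exp(\Theta(L\log T))$ unmasking orders, also called schedules. Its training term involves $2^{\Omega(L)}$ masks. Later work has sharpened (1) considerably, but the distribution-free refinements still choose positions uniformly at random.

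Some variety of orders is unavoidable. Any single parallel schedule fails on the distribution that repeats one random symbol throughout each batch (Lavenant and Zanella, 2025). This leaves an exponential gap, and it raises the following question:

> *How many unmasking orders must a sampler support in order to be $s$ times faster than AR generation on every distribution?*

**Main contributions.** We show that the answer is $s^{1+o(1)}$. Equivalently, each random bit spent on choosing the order doubles the attainable speed, to leading order. The construction writes each position in base $n$, evaluates a random quadratic function of its digits, and reveals positions in increasing order of that value.

We then bound the number of schedules needed for faster convergence. In the table below, $\mathcal I=\sum_i I(X^{(i)};X^{(-i)})$, and $\Gamma$ is the largest mutual information between a set of tokens and its complement. Section 3 gives the range of $T$ for each entry.

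| Error for every distribution | Schedules sufficient | Schedules necessary |
|---|---|---|
| $o(\mathcal I)$ | $s^{1+o(1)}$ | $(1-o(1))s$ |
| $O(T^{-\alpha}\mathcal I)$, $0<\alpha<1$ | $L^{O(1/(1-\alpha))}$ | $\Omega(L^\alpha)$ |
| $O(T^{-1}\min\{\mathcal I,\Gamma\log L\})$ | $L^{O(\log T)}$ | $\Omega(L)$, and $L^{\omega(1)}$ for token-wise bounds |

### 1.1 Other related work

**Theory for parallel unmasking.** Lavenant and Zanella (2025) and Chen et al. (2025) express the error of the uniform order through an information profile. Zhao and Cai (2026) and Dmitriev et al. (2026) adapt to the total and dual total correlation without knowing them. Wainwright (2026) obtains bounds in terms of the unmasking growth complexity. Deterministic schedules are known to work under Markov or mixing assumptions (Wen et al., 2026; Sheriff, 2026). We make no assumption on the data.

**The number of masks.** Shih et al. (2022) and Kim et al. (2025) discuss the cost of training on all masks. Lavenant and Zanella (2025) observe that, for a distribution fixed in advance, one random schedule is likely to be good. Our question reverses the quantifiers: the list is fixed first and must serve every distribution. Sampling a short list and taking a union bound does not answer it, since there are doubly exponentially many possible supports.

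**Sources of the techniques.** Telescoping mutual information along a random order goes back to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), which Anari et al. (2024) applied to parallel sampling. Our first construction borrows the digits and spheres of Behrend (1946). Our second uses slabs and well-separated directions, as in the Ruzsa–Szemerédi graphs of Fischer et al. (2002). The rank argument in Theorem 3 resembles linear index coding (Bar-Yossef et al., 2011). Kesselheim et al. (2015) ask an analogous question about arrival orders in the secretary problem.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The text $X\in\mathbb X^L$ takes values in a finite vocabulary $\mathbb X$, and $X^{(S)}$ is its restriction to $S\subseteq[L]$. For $i\notin S$, set
$$f_i(S)=I(X^{(i)};X^{(S)}),\qquad I_i=f_i([L]\setminus\{i\}).$$
The function $f_i$ is nondecreasing, with values in $[0,I_i]$. We also set $\Gamma=\max_S I(X^{(S)};X^{(S^{\mathrm c})})$. The standard normal density and distribution function are $\phi$ and $\Phi$. The symbol $\lesssim$ hides an absolute constant.

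## 2 Preliminaries

**Forward process.** A *$T$-step schedule* $M$ is an ordered partition $(B_1,\dots,B_t)$ of $[L]$ into $t\le T$ nonempty batches, listed in order of generation. The forward process hides these batches in reverse order. The *masks* of $M$ are the $t$ sets $B_k\cup\dots\cup B_t$.

For a position $i$, let $D_i(M)$ be the batch containing $i$, and let $W_i(M)$ be the union of the earlier batches. Put
$$U_i(M)=\big(W_i(M)\cup D_i(M)\big)\setminus\{i\}.$$
Thus $W_i$ is what token $i$ sees, and $U_i$ is what it would see if it waited for the rest of its batch.

**Training.** Let $\mu$ be a law on schedules, and let $N(\mu)$ be the size of its support. The optimal mask predictor $p_i^\star(\cdot\mid x^{(W)})$ is the conditional law of $X^{(i)}$ given $X^{(W)}=x^{(W)}$. The training error of a predictor $\widehat p$ is
$$\varepsilon_{\mathsf{train}}=\mathbb E_{M\sim\mu,\,X}\sum_{i=1}^L\log\frac{p_i^\star(X^{(i)}\mid X^{(W_i)})}{\widehat p_i(X^{(i)}\mid X^{(W_i)})}.$$
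It involves only the masks that $\mu$ uses. For the uniform order it coincides with the training error of Li and Cai (2025).

**Sampling procedure.** The sampler draws $M\sim\mu$ and fills in the batches one after another, with one predictor call per batch. Its output $Y$ has conditional law
$$p_{Y\mid M}(x)=\prod_{i=1}^L\widehat p_i\big(x^{(i)}\mid x^{(W_i(M))}\big).\tag{2}$$

## 3 Main results

The information that token $i$ loses to parallel generation is
$$e_i(M)=f_i(U_i(M))-f_i(W_i(M)).$$

**Definition 1.** A law $\mu$ is *$\varepsilon$-accurate* if, for every vocabulary, data distribution and predictor,
$$\mathbb E_{M\sim\mu}\big[\mathsf{KL}(p_X\,\|\,p_{Y\mid M})\big]\le\varepsilon\sum_{i=1}^L I_i+\varepsilon_{\mathsf{train}}.$$
It is *token-wise $\varepsilon$-accurate* if $\mathbb E_{M\sim\mu}[e_i(M)]\le\varepsilon I_i$ for every vocabulary, data distribution and position $i$.

Token-wise accuracy implies accuracy (Lemma 1). With the optimal predictor, accuracy bounds the KL error per token by $\varepsilon\log|\mathbb X|$. The uniform order with largest batch size $s_{\max}$ is token-wise $(s_{\max}/L)$-accurate: condition on the relative order of the other positions, and telescope over the batch of $i$. A per-token estimate of this kind underlies (1).

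### 3.1 Sampling error upper bounds

Fix integers $n\ge2$ and $d,R\ge1$. Cut $[L]$ into consecutive blocks of length $n^d$, the last of which may be shorter. Let $v_i\in\{0,\dots,n-1\}^d$ list the base-$n$ digits of the offset of $i$ in its block. Draw a seed $(a,b)$ uniformly from $[R]\times[nR]^d$, and assign the scores
$$\sigma_i(a,b)=a\|v_i\|_2^2-2\langle b,v_i\rangle.\tag{3}$$
The *quadratic schedule* treats the blocks from left to right. Within a block it reveals positions in increasing order of score, and positions with equal scores form one batch.

**Theorem 1.** *The quadratic schedule has at most $3dRn^2\lceil L/n^d\rceil$ steps. Its law $\mu$ satisfies $N(\mu)\le n^dR^{d+1}$ and is token-wise $\frac{d+1}{R}$-accurate.*

Let $N^\star(L,T,\varepsilon)$ be the least support size of an $\varepsilon$-accurate law on $T$-step schedules. Theorem 1 and the lower bound in Theorem 3 determine its exponent.

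**Corollary 1.** *Suppose that $s=L/T\to\infty$, that $0<\varepsilon\le1/2$, and that*
$$\log\big(\varepsilon^{-1}\log s\big)=o\big(\min\{\log s,\log T\}\big).$$
*Then*
$$(1-\varepsilon)s\le N^\star(L,T,\varepsilon)\le s^{1+o(1)}.$$
*The upper bound is attained by quadratic schedules that use at most $L\,s^{o(1)}$ masks in total.*

For example, take $T=\lceil\exp(\sqrt{\log L})\rceil$ and $\varepsilon=1/\log L$. A predictor that is accurate on $L^{1+o(1)}$ prescribed masks then samples any distribution in $L^{o(1)}$ steps, with per-token error at most $\log|\mathbb X|/\log L$. The masks do not depend on the distribution.

Our second construction spends more schedules to obtain faster convergence.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Whenever $4\le K\le T\le L$, some law $\mu$ on $T$-step schedules has*
$$\log N(\mu)\le C\,\frac{\log L\cdot\log(T\log L)}{\log K}\tag{4}$$
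*and is token-wise $(CK/T)$-accurate. If also $T\ge400K\log L$, the same law satisfies, for every data distribution and predictor,*
$$\mathbb E_M\big[\mathsf{KL}(p_X\,\|\,p_{Y\mid M})\big]\le\frac{CK}{T}\min\Big\{\sum_{i=1}^L I_i,\ \Gamma\log L\Big\}+\varepsilon_{\mathsf{train}}.\tag{5}$$

Suppose that $T\ge\log L$. The choice $K=\max\{4,T^{1-\alpha}\}$ gives the rate $O(T^{-\alpha})$ with $L^{O(1/(1-\alpha))}$ schedules. The choice $K=4$ gives the rate $O(1/T)$ with $L^{O(\log T)}$ schedules.

**Comparison with prior work.** The total and dual total correlations are
$$\mathsf{TC}=\sum_iH(X^{(i)})-H(X),\qquad \mathsf{DTC}=H(X)-\sum_iH(X^{(i)}\mid X^{(-i)}).$$
Let $S_t$ contain each position independently with probability $t$, and put $h(t)=\sum_i\mathbb E f_i(S_t\setminus\{i\})$. The aggregate unmasking growth complexity of Wainwright (2026) is $\mathsf H=\int_0^1t(1-t)h'(t)\,\mathrm dt$.

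The strongest rates we know for schedules chosen without consulting the data are $\mathsf{TC}\log L/T$ and $\mathsf{DTC}\log L/T$ (Zhao and Cai, 2026), and $\mathsf H\log L/T$ (Wainwright, 2026; see also Dmitriev et al., 2026).

**Proposition 1.** *Every distribution satisfies $\Gamma\le\min\{\mathsf{TC},\mathsf{DTC},4\mathsf H\}$.*

Thus one law attains all three rates and (1) simultaneously, up to constants. It uses quasi-polynomially many schedules and masks, whereas the earlier samplers use exponentially many. Schedules tuned to a particular distribution can be faster on that distribution, and we do not compare with those.

### 3.2 Sampling error lower bounds

The next result shows that nearly $L$ masks are always needed. Its first part concerns the actual output law and allows adaptive samplers.

**Theorem 3.** *Let $\mathcal M$ be a family of masks whose indicator vectors span $V\subseteq\mathbb F_2^L$, and let $X$ be uniform on $V$. Consider any unmasking sampler that uses $p^\star$, calls it only on masks in $\mathcal M$, and selects each batch before drawing its tokens. Then*
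$$\mathsf{KL}(p_X\,\|\,p_Y)=(L-\dim V)\log2\ \ge\ (L-|\mathcal M|)\log 2.\tag{6}$$
*Consequently, with $s=L/T$, we have $N^\star(L,T,\varepsilon)\ge(1-\varepsilon)s$. If $s\ge2$ and $\varepsilon<1/2$, we also have $N^\star(L,T,\varepsilon)\ge s/(8\varepsilon)$.*

One distribution defeats every member of a short list. Choosing the best member after seeing the data therefore does not help. For $\varepsilon=O(T^{-\alpha})$ with $\alpha\le1$, the last bound is $\Omega(L^\alpha)$.

**Remark 1.** Limited independence does not replace a uniform order. Let $L=2^m$ and $T=2^k$, and identify positions with $\mathbb F_2^m$. Let the step of a position be given by $k$ independent uniform polynomials of degree at most $\ell=\lfloor m/(4k)\rfloor$. By the dual distance of Reed–Muller codes, the steps are $(2^{\ell+1}-1)$-wise independent, hence $\lfloor L^{1/(4k)}\rfloor$-wise independent. Yet every mask indicator has degree at most $m/4$. Therefore $\dim V\le\sum_{j\le m/4}\binom mj\le L^{0.82}$, and the error in (6) is $(1-o(1))L\log2$.

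Finally, for token-wise bounds, polynomial lists cannot reach the exponent $\alpha=1$.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $K\ge1$, and let $T=\lceil L^\gamma\rceil$. There is $c=c(\gamma,K)>0$ such that, for all large $L$, every token-wise $(K/T)$-accurate law on $T$-step schedules satisfies*
$$N(\mu)\ge L^{c\log\log L/\log\log\log L}.$$

The proof uses very large finite vocabularies and needs the token-wise hypothesis. Under ordinary accuracy at rate $O(1/T)$, we prove only the lower bound $\Omega(L)$.

## 4 Analysis

### 4.1 Preparation

We start from the standard separation of training and factorization errors (Li and Cai, 2025; Lavenant and Zanella, 2025).

**Lemma 1.** *For every law $\mu$,*
$$\mathbb E_M\big[\mathsf{KL}(p_X\,\|\,p_{Y\mid M})\big]\le\sum_{i=1}^L\mathbb E_M[e_i(M)]+\varepsilon_{\mathsf{train}}.$$

*Proof.* By (2), the left side equals
$$\mathbb E_M\Big[\sum_iH(X^{(i)}\mid X^{(W_i)})\Big]-H(X)+\varepsilon_{\mathsf{train}}.$$
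Refine $M$ to a total order. The predecessors of $i$ lie in $U_i$, so the chain rule gives $H(X)\ge\sum_iH(X^{(i)}\mid X^{(U_i)})$. Subtracting proves the claim. ∎

### 4.2 Proofs of Theorem 1 and Corollary 1

For each token, we exhibit a small translation of the seed that places it after its whole batch without removing anything from its context.

**Step 1: Counting.** There are $R(nR)^d$ seeds. The scores are integers between $-2dRn(n-1)$ and $dR(n-1)^2$. They take at most $3dRn^2$ values, which bounds the number of steps per block.

**Step 2: Postponing one token.** Fix $i$. For a seed $\xi=(a,b)$, let $\xi'=(a-1,b-v_i)$. For every $j$ in the block of $i$, expanding (3) gives
$$\sigma_j(\xi')-\sigma_i(\xi')=\sigma_j(\xi)-\sigma_i(\xi)-\|v_j-v_i\|_2^2.$$
If $j\ne i$ and $\sigma_j(\xi)\le\sigma_i(\xi)$, it follows that $\sigma_j(\xi')<\sigma_i(\xi')$. Earlier blocks precede $i$ under every seed. Hence, whenever $\xi'$ is a valid seed,
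$$U_i(\xi)\subseteq W_i(\xi').\tag{7}$$

**Step 3: Averaging.** Each of the $d+1$ coordinates of $\xi'$ leaves its range with probability at most $1/R$. The map $\xi\mapsto\xi'$ is injective and the seed is uniform. By (7) and monotonicity of $f_i$,
$$\mathbb E f_i(U_i(\xi))\le\mathbb E\big[f_i(W_i(\xi'))\mathbf 1\{\xi'\text{ is valid}\}\big]+\frac{d+1}{R}I_i\le\mathbb E f_i(W_i(\xi))+\frac{d+1}{R}I_i.$$
This proves Theorem 1.

**Step 4: Choosing parameters.** For the corollary, put $\lambda=\log(\varepsilon^{-1}\log s)$ and
$$n=\Big\lfloor\min\big\{T^{1/3},e^{\sqrt{\lambda\log s}}\big\}\Big\rfloor,\qquad d=\Big\lceil\frac{\log s}{\log n}\Big\rceil+3,\qquad R=\Big\lceil\frac{d+1}{\varepsilon}\Big\rceil.$$
The hypothesis gives $\lambda=o(\log n)$ and $\log n=o(\log s)$. Since $\log(6dR)=O(\lambda)$, we eventually have $6dR\le n$. Also $sn^3\le n^d\le sn^4$. The number of steps is therefore at most
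$$\frac{n^3}{2}\Big(\frac{L}{sn^3}+1\Big)\le T.$$
The law is $\varepsilon$-accurate, and
$$\log N(\mu)\le\log s+4\log n+(d+1)\log R=(1+o(1))\log s.$$
It uses at most $TN(\mu)\le L\,s^{o(1)}$ masks. The lower bound is part of Theorem 3. ∎

### 4.3 Proof of Theorem 2

We place the positions on a sphere and sweep a random hyperplane through them.

**Step 1: Construction.** Let $\theta=\sqrt{2/K}$ and $d=1+\lceil\log L/\log(1/\theta)\rceil$, so that $d\lesssim\log L/\log K$. A maximal $\theta$-separated subset of the unit ball of $\mathbb R^{d-1}$ is a $\theta$-cover. By volume, it has at least $\theta^{-(d-1)}\ge L$ points. Lifting $L$ of them to the upper unit hemisphere does not decrease distances. We obtain unit vectors $v_1,\dots,v_L\in\mathbb R^d$ with
$$1-\langle v_i,v_j\rangle\ge1/K\qquad(i\ne j).\tag{8}$$

Put $A=4\sqrt{\log L}$ and $m=\lfloor T/3\rfloor\ge T/5$. Cut the real line into half-open cells at the points
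$$-2A+\frac{4Ak}{m}\quad(0\le k\le m),\qquad\tan\Big(\frac{\pi k}{m}-\frac\pi2\Big)\quad(1\le k<m).$$
There are at most $2m+1\le T$ cells.

Draw a standard Gaussian vector $g\in\mathbb R^d$. Form $\widetilde g$ by clipping each coordinate to $[-A,A]$ and rounding it to the nearest multiple of $1/(m\sqrt d)$. Group the positions according to the cell containing $\langle v_j,\widetilde g\rangle$, and reveal the groups from left to right. The vector $\widetilde g$ takes at most $(2Am\sqrt d+2)^d$ values, which proves (4).

Let $\ell(x)$ be the supremum of $|x-y|$ over $y$ in the cell of $x$. We have
$$\ell(x)\le\frac{4A}{m}\ \text{ if }|x|<2A,\qquad\ell(x)\le\frac{2\pi(1+|x|)^2}{m}\ \text{ if }1+|x|\le\frac{m}{2\pi}.\tag{9}$$
The first bound comes from the uniform grid. The second follows by rearranging
$$|x-y|=|\sin(\arctan x-\arctan y)|\sqrt{(1+x^2)(1+y^2)}\le\frac\pi m(1+|x|)(1+|x|+|x-y|).$$

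**Step 2: Reduction to one Gaussian variable.** Fix $i$ and write $g=zv_i+g^\perp$, where $z=\langle v_i,g\rangle$ is standard normal and independent of $g^\perp$. For $j\ne i$, define $\zeta_j=\langle v_j,g^\perp\rangle/(1-\langle v_i,v_j\rangle)$. Then
$$\langle v_j-v_i,g\rangle=(1-\langle v_i,v_j\rangle)(\zeta_j-z).\tag{10}$$
Insert the positions $j\ne i$ in increasing order of $\zeta_j$, breaking ties by index. Let $\Delta_j\ge0$ be the increase of $f_i$ when $j$ is inserted. The numbers $\zeta_j$ and $\Delta_j$ are independent of $z$, and $\sum_j\Delta_j=I_i$.

Let $E$ be the event that $\|g\|_\infty\le A$ and $|z|\le A$. Its complement has probability at most $2(d+1)L^{-8}\lesssim L^{-2}$. On $E$ we have $\|g-\widetilde g\|_2\le1/(2m)$. Set
$$w=K\big(\ell(\langle v_i,\widetilde g\rangle)+1/m\big).$$
By (8) and (10), on $E$ a position with $\zeta_j<z-w$ falls in an earlier cell than $i$. Likewise, a position with $\zeta_j>z+w$ falls in a later cell. Consequently,
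$$e_i(M)\le I_i\mathbf 1_{E^{\mathrm c}}+\mathbf 1_E\sum_{j\ne i}\Delta_j\mathbf 1\{|z-\zeta_j|\le w\}.\tag{11}$$

**Step 3: The token-wise bound.** By Markov's inequality, $2+|z|>m/(2\pi)$ has probability $O(1/m)$. Outside this event and on $E$, (9) gives $w\le7K(2+|z|)^2/m$. For any fixed $\zeta$, splitting according to $k\le|z|<k+1$ yields
$$\mathbb P\Big\{|z-\zeta|\le\frac{7K(2+|z|)^2}{m}\Big\}\le\sum_{k\ge0}\phi(k)\frac{14K(3+k)^2}{m}\lesssim\frac KT.$$
Conditioning on $g^\perp$ in (11) now gives $\mathbb E[e_i]\lesssim(K/T)I_i$.

**Step 4: The cut bound.** Assume $T\ge400K\log L$, and put $w_0=5KA/m$. Then $w_0A\le1$, and $w\le w_0$ on $E$.

If $|z|\le A$ and $|z-\zeta|\le w_0$, then $|\zeta|\le A+1$ and $\phi(z)\le e^{3/2}\phi(\zeta)$. The Mills ratio bound $\phi(\zeta)\le(1+|\zeta|)\Phi(-|\zeta|)$ therefore gives
$$\mathbb P\{|z|\le A,\ |z-\zeta|\le w_0\}\lesssim w_0A\,\Phi(-|\zeta|)\lesssim\frac{K\log L}{T}\Phi(-|\zeta|).$$
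Moreover, $\Phi(-|\zeta|)=\mathbb E[\operatorname{sgn}(z)\mathbf 1\{z>\zeta\}]$ for every $\zeta$.

Write $z_j=\langle v_j,g\rangle$ and $P_i=\{j:z_j<z_i\}$. By (10), $\sum_j\Delta_j\mathbf 1\{z>\zeta_j\}=f_i(P_i)$. Thus (11) implies
$$\mathbb E[e_i]\lesssim\frac{K\log L}{T}\,\mathbb E\big[\operatorname{sgn}(z_i)f_i(P_i)\big]+\frac{I_i}{L^2}.\tag{12}$$

Let $S=\{j:z_j<0\}$. Almost surely the $z_j$ are distinct and nonzero. Since $\mathbb E\operatorname{sgn}(z_i)=0$, the chain rule along their order gives
$$\begin{aligned}\sum_i\mathbb E\big[\operatorname{sgn}(z_i)f_i(P_i)\big]&=-\mathbb E\sum_i\operatorname{sgn}(z_i)H(X^{(i)}\mid X^{(P_i)})\\&=\mathbb E\big[H(X^{(S)})-H(X^{(S^{\mathrm c})}\mid X^{(S)})\big]\\&=\mathbb E\,I(X^{(S)};X^{(S^{\mathrm c})})\le\Gamma.\end{aligned}$$
The last equality holds because $S$ and $S^{\mathrm c}$ have the same law. Since $I_i\le\Gamma$, the remaining terms of (12) sum to at most $\Gamma/L\le\Gamma/T$. Lemma 1 and Step 3 now give (5). ∎

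### 4.4 Proof of Proposition 1

For every set $S$,
$$\begin{aligned}I(X^{(S)};X^{(S^{\mathrm c})})&=H(X^{(S)})+H(X^{(S^{\mathrm c})})-H(X)\\&=H(X)-H(X^{(S)}\mid X^{(S^{\mathrm c})})-H(X^{(S^{\mathrm c})}\mid X^{(S)}).\end{aligned}$$
The first expression is at most $\mathsf{TC}$ by subadditivity. The second is at most $\mathsf{DTC}$ by the chain rule.

This function of $S$ is nonnegative, submodular and invariant under complementation. For any such function, a uniformly random set attains at least half the maximum in expectation (Feige et al., 2011). With $G(t)=\mathbb E H(X^{(S_t)})$, this says that $\Gamma/2\le2G(1/2)-G(1)$.

Now $G(0)=0$ and $G'(t)=\sum_iH(X^{(i)})-h(t)$, so $-G''=h'\ge0$. Integration by parts gives
$$2G(1/2)-G(1)=\int_0^1\min\{t,1-t\}\,h'(t)\,\mathrm dt\le2\mathsf H.\qquad∎$$

### 4.5 Proof of Theorem 3

Adding the indicator of a mask in $\mathcal M$ is a bijection of $V$. It fixes every visible token and flips every masked one. Hence, at any mask in $\mathcal M$ and any context consistent with $V$, the optimal prediction for each masked token is a fair bit.

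Fix $x\in V$. Along any sequence of batches, the token probabilities for $x$ multiply to $2^{-L}$. The probabilities with which the sampler selects those batches along $x$ sum to one. Therefore $p_Y(x)=2^{-L}$, which proves (6).

Now let $\mu$ be $\varepsilon$-accurate, with $N=N(\mu)$. Take any $k$ of its schedules, let $q$ be their total probability, and let $\mathcal M$ consist of their masks. Then $|\mathcal M|\le kT$. Applying (6) to each of these schedules and using $I_i\le\log2$ gives
$$q\,(L-kT)\le\varepsilon L.$$
Taking all $N$ schedules yields $N\ge(1-\varepsilon)s$.

For the last claim, take the $k=\min\{N,\lfloor s/2\rfloor\}$ most likely schedules. Then $q\le2\varepsilon<1$, which forces $k=\lfloor s/2\rfloor\ge s/4$. Since $q\ge k/N$, we get $N\ge s/(8\varepsilon)$. ∎

### 4.6 Proof of Theorem 4

We first show that token-wise accuracy forces long chains of postponements like (7). We then show that a short list has no room for them. Throughout, $s=L/T$, $N=N(\mu)$, and $L$ is large.

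**Step 1: Accuracy forces long chains.** Call $M_1,\dots,M_k$ an *$i$-chain* if $U_i(M_a)\subseteq W_i(M_{a+1})$ for all $a<k$.

**Lemma 2.** *Let $\mu$ be token-wise $\varepsilon$-accurate. Let $\mathcal A$ be a set of schedules in each of which $|D_i|\ge2$. If the longest $i$-chain in $\mathcal A$ has length $k$, then $\mu(\mathcal A)\le k\varepsilon$.*

*Proof.* For $S\subseteq[L]\setminus\{i\}$, let $F(S)$ be the greatest length of an $i$-chain in $\mathcal A$ whose last member has $U_i\subseteq S$, or zero if there is none. Then $F$ is nondecreasing, $F(\varnothing)=0$ and $F\le k$. Appending $M$ to a chain shows that $F(U_i(M))\ge F(W_i(M))+1$ for every $M\in\mathcal A$.

Fix $a\in[k]$. We use the secret-sharing scheme of Benaloh and Leichter (1988). Let $X^{(i)}$ be a fair bit. Independently for each $S$ with $F(S)\ge a$, give one bit to each position of $S$, uniformly subject to these bits summing to $X^{(i)}$ modulo 2. For $j\ne i$, let $X^{(j)}$ be the tuple of bits given to $j$.

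A set with $F\ge a$ determines $X^{(i)}$. A set with $F<a$ misses a bit from every sharing, so its tokens are independent of $X^{(i)}$. Thus $f_i(S)=\mathbf 1\{F(S)\ge a\}\log2$, and token-wise accuracy gives
$$\mu\{F(W_i)<a\le F(U_i)\}\le\varepsilon.$$
These $k$ events cover $\mathcal A$. ∎

**Step 2: Finding a scale with few centers.** Set
$$Q=\tfrac12\log_2s,\qquad\kappa=\lceil20000K\rceil,\qquad k_0=\Big\lceil\frac{\log Q}{\log1.05}\Big\rceil,\qquad\Lambda=2k_0\kappa+89.$$
Let $r_b=\lceil s\rceil\Lambda^b$, and let $m$ be the largest integer with $r_m\le L$. For fixed $\gamma$ and $K$, the quantity $m\log Q$ has order $\log L\cdot\log\log L/\log\log\log L$. It therefore suffices to derive a contradiction from
$$\log\big(N(L+1)\big)\le\tfrac1{20}m\log Q.\tag{13}$$

Refine each schedule to a total order, and let $P_a(M)$ be the set of its first $a$ positions. Let $\nu$ be the law of $P_a(M)$ when $M\sim\mu$ and $a$ is uniform on $\{0,\dots,L\}$. Measure the distance between sets by the size of their symmetric difference, and write $\mathcal B(P,r)$ for a closed ball. Telescoping gives
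$$\sum_{b=0}^{m-1}\mathbb E_{P\sim\nu}\log\frac{\nu(\mathcal B(P,r_{b+1}))}{\nu(\mathcal B(P,r_b))}\le H(\nu)\le\log\big(N(L+1)\big).$$
By (13) and Markov's inequality, there is $r=r_b$ with $b<m$ for which the family
$$\mathcal S=\big\{P\in\operatorname{supp}\nu:\ \nu(\mathcal B(P,\Lambda r))\le Q\,\nu(\mathcal B(P,r))\big\}$$
has mass at least $0.95$. Note that $s\le r\le L/\Lambda$.

Choose a maximal subfamily of $\mathcal S$ with pairwise distances greater than $2r$, and call its members *centers*. Assign each $P\in\mathcal S$ to a center $c(P)$ within distance $2r$. The *weight* of a center is the mass assigned to it.

Put $\rho=\kappa r$ and $\rho_0=k_0\rho+44r=(\Lambda-1)r/2$. Every ball of radius $\rho_0$ contains at most $Q$ centers. Indeed, the $r$-balls around these centers are disjoint, and they all lie in the $\Lambda r$-ball around the center whose $r$-ball is lightest.

**Step 3: Grouping the centers into separated regions.** We use ball growing, as in Leighton and Rao (1999). Take a heaviest remaining center as a root, and let $\omega_k$ be the remaining weight within distance $k\rho$ of it. Since $\omega_{k_0}\le Q\omega_0$, some $k<k_0$ has $\omega_{k+1}\le1.05\,\omega_k$. Make the remaining centers within distance $k\rho$ a *region*, remove all centers within distance $(k+1)\rho$, and repeat.

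Distinct regions are more than $\rho$ apart. Their total weight is at least $0.95/1.05>0.9$. Call a set $P$ *covered* if $P\in\mathcal S$ and $c(P)$ belongs to a region.

Each region defines a partition of $[L]$ into *classes*. Two positions share a class if they belong to exactly the same centers, among all centers within distance $\rho_0$ of the region's root. There are at most $2^Q=\sqrt s$ classes per region.

**Step 4: Many batches contain a large part of a class.** Let $w=40r$, so that $s\le w\le L/10$. Call $P_{a+w}(M)\setminus P_a(M)$ a *window* if both prefixes are covered. The expected number of windows is at least
$$L-w+1-0.2(L+1)\ge0.7L.$$
Hence some residue of $a$ modulo $w$ accounts for at least $0.7L/w$ windows in expectation. Keep only these windows. Within each schedule they are disjoint.

For such a window, put $c=c(P_a)$, $c'=c(P_{a+w})$ and $J=c'\setminus c$. The distance between $c$ and $c'$ is at most $44r$, so $|J|\le44r$. Also, $J$ contains at least $w-4r=0.9w$ positions of the window. Call these positions *marked*. Their expected number is at least $0.63L$.

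For a marked position $i$, let $G_i$ be its class in the region of $c$, and put $n_i=|G_i\cap D_i|$. Both $c$ and $c'$ lie within distance $\rho_0$ of that region's root. Therefore $G_i\subseteq J$.

Windows and batches are intervals of the total order, so at most $T+L/w\le2T$ window–batch pairs intersect. In each intersection, the marked positions of a class $G$ contribute at most $|G|$ to the sum of $|G_i|/n_i$. This sum is thus at most $|J|\le44r$. Also, at most $\sqrt s$ marked positions in the intersection have $n_i=1$. Summing over intersections gives
$$\sum_{i\text{ marked}}\frac{|G_i|}{n_i}\le88rT,\qquad\#\{i\text{ marked}:n_i=1\}\le\frac{2L}{\sqrt s}\le0.03L.$$

Call a marked position *useful* if $n_i\ge2$ and $|G_i|/n_i\le880r/s$. At most $0.1L$ marked positions violate the second condition. The expected number of useful positions is therefore at least $L/2$. Fix $i$ such that the set $\mathcal A$ of schedules in which $i$ is useful has $\mu(\mathcal A)\ge1/2$.

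**Step 5: Chains in $\mathcal A$ are short.** Along an $i$-chain, the sets $D_i\setminus\{i\}$ are disjoint. Members associated with the same region have the same class $G_i$. For each of them, $D_i\setminus\{i\}$ contains
$$n_i-1\ge\frac{n_i}{2}\ge\frac{s|G_i|}{1760r}$$
elements of that class. Each region therefore accounts for at most $1760r/s$ members.

The set of predecessors of $i$ in the total order lies between $W_i$ and $U_i$, so it increases along the chain. It is also within distance $w+2r=42r$ of the associated center $c$. Every change of region thus adds more than $\rho-84r\ge\rho/2$ positions to it. The chain visits at most $1+2L/\rho\le3L/\rho$ regions.

Every $i$-chain in $\mathcal A$ consequently has length at most $5280T/\kappa$. Lemma 2 gives $\mu(\mathcal A)\le5280K/\kappa<1/2$, a contradiction. ∎

## 5 Discussion

For a sampler that is accurate on all distributions, the number of schedules times the number of steps is at least about $L$. AR generation meets this bound with one schedule and $L$ steps. Quadratic schedules meet it up to a factor $s^{o(1)}$ throughout the range of Corollary 1. Distribution-free parallel generation therefore needs only slightly more masks than AR generation.

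Several questions remain. When $T\le\log L$, Theorem 2 gives $L^{O(\log\log L)}$ schedules, and we have not determined the optimal count. At the rate $1/T$, our token-wise upper and lower bounds are both superpolynomial but do not match, and polynomial lists may suffice for ordinary accuracy. Rules that read the generated tokens are subject to the mask bound (6), but they might need fewer random seeds.

The results are asymptotic, with unoptimized constants, and they measure training error on the masks of the list. We have not tested whether training on such a list helps at practical sequence lengths.
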